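# The Joint-Measurement Cost of Causal Discovery with Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

How many variables must be measured together to learn a causal system with feedback? We answer this question for linear non-Gaussian models of any dimension, without sparsity, faithfulness or genericity. Marginals of **two** variables determine every absolutely stable model with sub-Gaussian noise, including the acyclic ones. Without stability, marginals of **three** variables determine the condensation, and marginals of **four** determine the model up to observational equivalence. None of these numbers can be lowered. With $h$ hidden variables the required number is $\log_2(h+2)+O(1)$, and we determine it to within one. The same numbers govern sample complexity. Suppose each of $p$ variables is recorded independently with probability $q$. At fixed edge strength, the minimax sample size over a regular model class has order $q^{-2}\log p$ for acyclic or contractive graphs, $q^{-3}\log p$ for the condensation, and $q^{-4}\log p$ for the equivalence class. Polynomial-time estimators attain these rates, whatever the size of the feedback components.

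## 1 Introduction

Large systems are often observed a few variables at a time: an assay has a limited panel, sensors drop readings, or separate studies record overlapping variables. Existing guarantees for cyclic linear non-Gaussian (LiNG) models need much wider measurements. Methods based on independent component analysis (ICA) unmix all $p$ variables at once (Lacerda et al., 2008; Madaleno et al., 2026).

Oh, Han and Park (2026) showed that smaller sets suffice for the condensation, which consists of the strongly connected components (SCCs) and the edges between them. Their procedure, BlockExo, examines up to $s_{\max}+d_B+1$ variables together, where $s_{\max}$ bounds the size of an SCC and $d_B$ bounds its number of external parents. This raises the question of whether a feedback loop must be observed whole in order to be discovered.

We show that it need not be. The exact requirement is two, three or four variables, depending on the target and on whether the feedback is absolutely stable. It does not grow with the dimension, the degrees or the length of the loops. When entries are missing at random, unrestricted feedback therefore costs exactly one extra power of the inverse observation rate for the condensation, and two for the equivalence class.

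The results also bear on two directions raised by Oh, Han and Park. BlockExo examines $p^{O(s_{\max}+d_B)}$ candidates, and its guarantee involves separation margins that are not expressed in model parameters. Our condensation estimator searches over no subsets, and its margin is explicit.

**Related work.** Causal discovery from overlapping variable sets has been studied through conditional independence (Tillman et al., 2008), through experiments on linear cyclic models (Hyttinen et al., 2012), and for acyclic LiNG models (Huang et al., 2020). Classical ICA identifiability starts from the full joint law (Comon, 1994; Eriksson and Koivunen, 2004). To our knowledge, the marginal size needed for ICA or for cyclic LiNG models had not been determined. Appendix A compares guarantees and credits the techniques we use.

We make three contributions.

- **Exact measurement requirements.** Pairs, triples and quadruples suffice for the three problems above, and smaller sets do not (Theorems 3.1, 4.1 and 4.2, Corollary 4.5).
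- **Hidden variables.** Marginals of $k$ variables identify the mixing directions when there are fewer than $2^{k-1}-k-1$ hidden variables. This threshold is exact for every odd $k$ (Theorem 4.3).
- **Minimax rates in polynomial time.** For every exchangeable observation pattern, we determine the sample complexity at fixed edge strength (Corollary 5.2).

The appendices contain all proofs.

## 2 Model and recovery targets

**Cyclic LiNG model.** Let $G$ be a directed graph on $V=[p]$, $p\ge2$, and let

$$X=BX+\varepsilon .$$

The matrix $B$ has zero diagonal, and $B_{ij}\ne0$ exactly when $j\to i$. The noises are independent and centered, with variances $\sigma_j^2\in(0,\infty)$, and no two are Gaussian. Following Oh, Han and Park, we include the next condition in the definition of the model.

**Assumption 2.1 (Principal invertibility).** All principal minors of $I-B$ are nonzero.

Put $\xi_j=\varepsilon_j/\sigma_j$, $W=\operatorname{diag}(\sigma)^{-1}(I-B)$ and $A=W^{-1}$. We call the $\xi_j$ *sources*. Write $w_j^\top$ for the rows of $W$ and $a_j$ for the columns of $A$. Then

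$$X=A\xi,\qquad \Sigma:=\operatorname{Cov}(X)=AA^\top,\qquad \Theta:=\Sigma^{-1}=W^\top W,\qquad \Theta a_j=w_j .$$

Every node counts as its own ancestor, and a set is *ancestral* if it contains the ancestors of its members. Since $(I-B)^{-1}$ is a polynomial in $B$, $A_{ij}\neq0$ implies that $j$ is an ancestor of $i$. Paths may cancel, so the converse can fail. Assumption 2.1 gives $A_{jj}\ne0$.

A model is *absolutely stable* if the entrywise absolute value of $B$ has spectral radius $\rho(|B|)<1$. Every acyclic model is absolutely stable.

**Recovery targets.** Two models are *equivalent* if their matrices $W$ agree up to the order and signs of the rows. This is the ambiguity left by the full joint law (Lacerda et al., 2008). The *graph class* $[G]$ is the multiset of row supports of $W$. The condensation $G^{\rm sc}$ is also invariant under equivalence (Sharifian et al., 2025).

The *$k$-marginals* are the laws of $X_I$ for $|I|\le k$. They *determine* a target if every cyclic LiNG model with the same $k$-marginals has the same target.

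**Partial observations.** We observe $n$ independent copies of $(\Omega,X_\Omega)$. The random set $\Omega\subseteq V$ is independent of $X$, and its law is known and invariant under permutations. Put

$$\pi_k=\Pr(\{1,\dots,k\}\subseteq\Omega).$$

Recording each variable independently with probability $q$ gives $\pi_k=q^k$. A uniformly random panel of $b\ge k$ variables gives $\pi_k\asymp(b/p)^k$ for fixed $k$.

**Regular classes.** The following conditions are used only for sample complexity. Fix $K\ge2$, $\lambda\ge9$, $m_0\ge4$, $\alpha,\gamma\in(0,1/4]$ and $\rho_0\in[1/2,1)$. These ranges only make the classes large enough to contain our examples. Let $\kappa_{m,j}$ be the $m$th cumulant of $\xi_j$.

**Assumption 2.2 (Regularity).** The eigenvalues of $\Sigma$ lie in $[\lambda^{-1},\lambda]$, and for every $j$,

$$\mathbb E e^{\xi_j^2/K^2}\le2,\qquad \max_{3\le m\le m_0}|\kappa_{m,j}|\ge\gamma,\qquad \big|[(I-B)^{-1}]_{jj}\big|\ge\alpha .$$

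The last condition quantifies part of Assumption 2.1. Its left side equals one at every node that lies on no cycle.

For $d\ge4$ and $0<\beta\le1/2$, let $\mathcal M_{p,d,\beta}$ consist of the regular models with all in- and out-degrees at most $d$ and all nonzero $|B_{ij}|\ge\beta$. SCC sizes are unrestricted. We study four problems, each with an associated *order* $k$.

| Problem | Models in $\mathcal M_{p,d,\beta}$ | Target | Order $k$ |
|---|---|---|---|
| Acyclic | $G$ has no cycle | $G$ | 2 |
| Contractive | $\max_i\sum_j\lvert B_{ij}\rvert\le\rho_0$ | $G$ | 2 |
| Condensation | all | $G^{\rm sc}$ | 3 |
| Graph class | all | $[G]$ | 4 |

For each problem, $n^*$ is the least sample size at which some estimator has worst-case error probability at most $\delta$.

## 3 Necessary measurement and sample costs

**Theorem 3.1 (Indistinguishable models).** Let the sources be identically distributed and non-Gaussian.

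1. For every such source law, there are two models on four variables with the same 2-marginals and different SCC partitions.
2. For every symmetric source law, there are two models on five variables with different graph classes whose marginals agree on every set not containing $\{1,2,3,4\}$.

The first construction is

$$X_1=\xi_1+\xi_2,\quad X_2=\xi_2+\xi_3,\quad X_3=\xi_3+\xi_1,\quad X_4=\xi_4+\xi_2. \tag{1}$$

Its SCCs are $\{1,2,3\}$ and $\{4\}$. Exchanging $X_3$ and $X_4$ changes the partition but preserves the law of every pair. The example rests on the fact that a triangle and a three-edge star have the same line graph (Whitney, 1932).

The second construction uses the skew Hadamard matrix

$$U=I+Z,\qquad Z=\begin{pmatrix}0&1&1&1\\-1&0&1&-1\\-1&-1&0&1\\-1&1&-1&0\end{pmatrix}. \tag{2}$$

The vectors $U\xi$ and $U^\top\xi$ have the same 3-marginals, and their coefficient matrices are $B=Z$ and $B=-Z$. Triples therefore cannot reveal the sign of any direct effect in this system.

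Both constructions are stable equilibria of $\dot x=(B-I)x+\varepsilon$, although they are not absolutely stable. Placing many copies side by side gives a sample bound.

**Theorem 3.2 (Sample-complexity lower bound).** There is a universal $c>0$ such that, for $p\ge5$, $0<\delta\le1/4$ and each problem of order $k$,

$$n^*\ge c\left(\frac1{\pi_2\beta^2}+\frac1{\pi_k}\right)\log\frac p\delta .$$

## 4 Population principles for recovery from marginals

### 4.1 Triples and the condensation

Let $\psi$ be the log-characteristic function of $X$ near the origin, and let $e_i$ be the $i$th coordinate vector. Define

$$H_i(t)=-\nabla^2\psi(te_i)-\Sigma .$$

The $(a,b)$ entry of this matrix depends only on the law of $(X_i,X_a,X_b)$. For $a\neq i$, write $a\rightsquigarrow i$ if $H_i(t)\Theta e_a\ne0$ for arbitrarily small $t$.

**Theorem 4.1 (Triples determine the condensation).** The following hold in every cyclic LiNG model.

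1. If $a\to i$, then $a\rightsquigarrow i$. If $a\rightsquigarrow i$, then $a$ is an ancestor of $i$.
2. Let $S$ be an SCC and $L$ its set of ancestors. A node $a\in L\setminus S$ has a child in $S$ if and only if $\big((\Sigma_{L,L})^{-1}\big)_{S,a}\ne0$.

Consequently the 3-marginals determine $G^{\rm sc}$.

The relation $a\rightsquigarrow i$ says that $X_i$ shares a source with the residual of $X_a$ regressed on all other variables. That residual may never be observable. However, the test is linear in it, so the test can be assembled from triples. No faithfulness is needed because different sources contribute linearly independent vectors to $H_i(t)\Theta e_a$.

### 4.2 Pairs and absolutely stable feedback

**Theorem 4.2 (Pairs determine absolutely stable models).** Suppose a model is absolutely stable and has sub-Gaussian noise. Every cyclic LiNG model with the same 2-marginals is equivalent to it. If the second model is also absolutely stable, the two have the same matrix $B$.

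In particular, for sub-Gaussian models, pairs decide whether any feedback is present. By Theorem 3.1, they cannot always say which variables take part in it.

The proof encodes the complex zeros of the moment generating function as points in $\mathbb C^p$. Pairs reveal the two-dimensional coordinate projections of these points. Under absolute stability, an extreme point is isolated by a single coordinate, so its projections can be matched with each other.

### 4.3 Quadruples and hidden variables

Suppose a linear model with $I-B$ invertible has $p$ observed and $h$ hidden variables. Its observed part is $X=A\xi$ with $\dim\ker A\le h$. Zero columns can be deleted and parallel columns merged. Overcomplete ICA recovers the directions of the non-Gaussian columns from the full joint law, and these directions are the input to latent-variable methods such as that of Dai et al. (2026).

The next theorem recovers them from small marginals. It needs neither moments nor Assumption 2.1.

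**Theorem 4.3 (Identifiability from $k$-marginals).** Let $X=A\xi$ and $\widetilde X=\widetilde A\widetilde\xi$, each with independent nondegenerate sources. Suppose each matrix has nonzero, pairwise nonparallel columns and a kernel of dimension at most $h$. If the $k$-marginals agree and

$$h<2^{k-1}-k-1, \tag{3}$$

then the columns with non-Gaussian sources are the same up to order and scale. For every odd $k\ge3$, this conclusion can fail when $h=2^{k-1}-k-1$.

Let $k_h$ be the least $k$ satisfying (3). The least marginal size that works in all dimensions is then $k_h$ or $k_h-1$, and it is $k_h$ whenever $k_h$ is even. For example, it is exactly four for $0\le h\le2$ and exactly six for $10\le h\le24$.

The proof rests on the following inequality. A bound on $N$ alone would require marginals of size about $\log_2p$. Subtracting the rank removes the dependence on $p$.

**Lemma 4.4 (Support and rank).** Let $\nu\ne0$ be a signed measure on $\mathbb R^p$ whose support has $N<\infty$ points and spans a subspace of dimension $r$. If all marginals of $\nu$ on at most $t$ coordinates vanish, where $t\ge2$, then

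$$N-2r\ge2^{t+1}-2t-4 .$$

**Corollary 4.5 (Quadruples determine the model).** Cyclic LiNG models with the same 4-marginals are equivalent. For $p\ge5$, the marginals on a family of panels determine the graph class of every model if and only if each set of four variables lies in some panel.

## 5 Finite-sample recovery and optimality

### 5.1 Scores and separation

Write $X_i^{[r]}$ for $r$ repetitions of $X_i$ in a joint cumulant. We replace $H_i(t)$ by the matrices

$$H^{i,m}_{ab}=\operatorname{cum}\big(X_i^{[m-2]},X_a,X_b\big),\qquad 3\le m\le m_0 .$$

Suppose these entries and those of $\Sigma$ are estimated to within $\eta$. Put $\Lambda=\lambda(d+1)$. For $a\in L\subseteq V$, estimate column $a$ of $(\Sigma_{L,L})^{-1}$ by the linear program of Cai et al. (2011):

$$\widehat\theta^L_a\in\arg\min\big\{\|v\|_1:\ \|\widehat\Sigma_{L,L}v-e_a\|_\infty\le\Lambda\eta\big\}. \tag{4}$$

Finally, set

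$$g=\gamma\big(\alpha/\sqrt\lambda\big)^{m_0},\qquad \tau=\frac{g\alpha\beta}{2\Lambda}.$$

**Algorithm 1 (Condensation from triples).**

1. For $a\ne i$, draw an arrow from $a$ to $i$ if $\max_{m,b}\big|(\widehat\theta^V_a)^\top\widehat H^{i,m}\widehat\theta^V_b\big|>\tau$.
2. Compute the SCCs of this graph and their ancestor sets.
3. For each SCC $S$ with ancestor set $L$, declare $a\in L\setminus S$ an external parent if $\max_{b\in S}|(\widehat\theta_a^L)_b|>\tau$.
4. Return the SCCs, with an edge into $S$ from each SCC containing a declared external parent of $S$.

Every edge has population score at least $2\tau$ in step 1, and every non-ancestor has score zero. The same separation holds in step 3. Appendix D proves this and constructs the estimators for the other three problems.

### 5.2 Main recovery guarantee

**Theorem 5.1 (Achievability).** There is a constant $C$, depending only on $(K,\lambda,m_0,\alpha,\gamma,\rho_0)$, with the following property. For each problem of order $k$, some estimator recovers the target with probability at least $1-\delta$ whenever

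$$n\ge(2d)^C\,\frac{\log(p/\delta)}{\pi_k\beta^2}.$$

Its running time is polynomial in $n$ and $p$, with an exponent that depends on no model parameter.

The estimators use the constants that define the class. They use no bound on SCC size.

### 5.3 Optimality

Regularity forces every degree to be at most $\lambda^2/(\alpha\beta)^2$, as shown in Appendix D.1. The two sample bounds therefore match at fixed $\beta$.

**Corollary 5.2 (Minimax sample complexity).** Fix $\beta$ and the regularity constants. For each problem of order $k$, uniformly over $p\ge5$, $d\ge4$, $\delta\le1/4$ and the law of $\Omega$,

$$n^*\asymp\frac{\log(p/\delta)}{\pi_k}.$$

For the two problems of order two with $d$ fixed, $n^*\asymp\log(p/\delta)/(\pi_2\beta^2)$, uniformly in $\beta$ as well.

This is consistent with the lower bound $s_{\max}\log(ep/s_{\max})$ of Oh, Han and Park, whose construction has edge weights of order $s_{\max}^{-1/2}$.

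## 6 Discussion

In linear non-Gaussian models, all the causal structure that the joint law reveals is already present in its four-variable marginals. The condensation needs strictly less, namely three, which gives a new reason to prefer it as a target when measurements are limited. Absolutely stable feedback needs no wider measurements than acyclicity does.

Several quantitative questions remain open. For orders three and four, our bounds do not match as $\beta\to0$, and we have not optimized the power of $d$. The exact hidden-variable threshold for even $k$ is unknown. Pairs suffice when $\rho(|B|)<1$ and can fail when $\rho(|B|)=2$, and we do not know where the transition occurs. Finally, our sample bounds assume that the observed set is independent of the data. Adaptive panels might reduce the sample size, although they cannot overcome Theorem 3.1.

## A Related work: measurement requirements and techniques

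| Method | Target | Variables used together | Computation |
|---|---|---|---|
| Lacerda et al. (2008) | equivalence class | $p$ | ICA and enumeration |
| Madaleno et al. (2026) | condensation | $p$ | polynomial |
| Oh, Han and Park (2026) | condensation | up to $s_{\max}+d_B+1$ | $p^{O(s_{\max}+d_B)}$ |
| This paper | condensation; graph class | 3; 4, both optimal | polynomial |

The finite-sample assumptions differ. Oh, Han and Park assume separation of their test scores and allow one Gaussian source. We assume bounds on edge weights, cumulants and the diagonal of $(I-B)^{-1}$.

**Population techniques.** Diagonalizing cumulant matrices, or Hessians of the log-characteristic function, is standard in ICA (Cardoso and Souloumiac, 1993; Yeredor, 2000). Zhao et al. (2022) use precision-matrix residuals to find sinks in acyclic models. The pairwise independence criterion of Comon (1994) concerns unmixed coordinates, each of which can involve all $p$ variables. Lemma 4.4 adds a rank term to the bound $N\ge2^{t+1}$ for null designs (Frankl and Pach, 1983). Recovering a discrete measure from projections is a classical problem (Heppes, 1956).

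**Statistical techniques.** Applying sparse estimators to moments corrected for missingness follows Loh and Wainwright (2012). We take successive root removal from Shimizu et al. (2011), and splitting at the largest eigenvalue gap from Vempala and Xiao (2015). Our root test is a cumulant form of the classical characterizations by linear, homoscedastic regression (Kagan et al., 1973). The noise density in Appendix B is that of Oh, Han and Park.

## B Lower-bound proofs

### B.1 Proof of Theorem 3.1

*Part 1.* Inverting (1) gives

$$W=\frac12\begin{pmatrix}1&-1&1&0\\1&1&-1&0\\-1&1&1&0\\-1&-1&1&2\end{pmatrix}.$$

The SCCs are $\{1,2,3\}$ and $\{4\}$. The matrix $I-B$ is block triangular, and each diagonal block is the identity plus a skew-symmetric matrix. The same is true of every principal submatrix, so Assumption 2.1 holds.

Each variable is a sum of two sources. The variables $X_3$ and $X_4$ share no source, and every other pair shares exactly one. Exchanging the labels 3 and 4 therefore preserves all 2-marginals, while changing the partition.

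*Part 2.* We use the following parity observation. Let $k$ be odd, and consider vectors in $\{\pm1\}^{k+1}$ up to global sign. The product of the entries is well defined and divides these vectors into two classes. After any one coordinate is deleted, each class lists every element of $\{\pm1\}^k/\pm$ exactly once. Used as mixing columns with i.i.d. symmetric sources, the two classes thus give the same $k$-marginals.

The columns of $U$ and of $U^\top$ in (2) are these two classes for $k=3$. Define

$$X_{1:4}=U\xi_{1:4}+Ue_1\xi_5,\qquad \widetilde X_{1:4}=U^\top\xi_{1:4}+Ue_1\xi_5,\qquad X_5=\widetilde X_5=\xi_5 .$$

Their marginals agree on every set that omits one of the first four variables. Since $U^\top U=4I$ and $U^2e_1=-2\cdot\mathbf 1$, where $\mathbf 1$ is the all-ones vector,

$$X_{1:4}=ZX_{1:4}+4e_1X_5+4\xi_{1:4},\qquad \widetilde X_{1:4}=-Z\widetilde X_{1:4}-2\cdot\mathbf 1\,\widetilde X_5+4\xi_{1:4}.$$

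Assumption 2.1 holds as before. Node 5 has one child in the first model and four in the second, so the graph classes differ. ∎

### B.2 Proof of Theorem 3.2

Let $f$ be the density of $\frac12N(2^{-1/2},\frac12)+\frac12N(-2^{-1/2},\frac12)$. It is symmetric, with variance one and fourth cumulant $-1/2$. Its moment generating function is at most $e^{t^2/2}$, which gives the tail condition with $K=2$. Moreover $|(\log f)''|\le2$.

Give the sources in Appendix B.1 this density. Those models satisfy Assumption 2.2 with $\lambda=9$ and $\alpha=1/4$. Their degrees are at most four and their edge weights are at least $1/2$ in modulus. Since $|\log f(x)|\le C(1+x^2)$, the Kullback–Leibler divergence within each pair is a finite universal constant. This supplies a pair of order 3 and a pair of order 4.

For order 2, compare $(\xi_1,\beta\xi_1+\xi_2)$ with the product of its marginals. Both models are acyclic and contractive, and their standardized sources have fourth cumulant at least $1/4$ in modulus. Taylor's theorem gives $\mathrm{KL}(f(\cdot-x)\,\|\,f)\le x^2$. The divergence from the product of the marginals is at most the divergence from $f\otimes f$, and hence at most $\beta^2$.

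Each pair $(P_1,P_0)$ of order $k$ has equal $(k-1)$-marginals. Let $D=\mathrm{KL}(P_1\|P_0)$ and $N=\lfloor p/5\rfloor$. Let $M_0$ consist of $N$ independent copies of $P_0$, padded with isolated variables of density $f$. Obtain $M_j$ by replacing the $j$th copy with $P_1$. These $N+1$ models have distinct targets.

Conditional on $\Omega$, the divergence between $M_j$ and $M_0$ is at most $D$. It is zero unless $\Omega$ contains at least $k$ variables of the $j$th block. A block has at most five variables, so one observation has divergence at most $10\pi_kD$.

Suppose an estimator has error probability at most $\delta$ on all these models. For some $j\ge1$, it returns the target of $M_j$ with probability at most $\delta/N$ under $M_0$. Under $M_j$ it does so with probability at least $1-\delta$. Data processing gives

$$10n\pi_kD\ge(1-\delta)\log(N/\delta)-\log2\ge c'\log(p/\delta).$$

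The pair of order 2 applies to all four problems and gives the first term of the bound. The pair of order $k$ gives the second. ∎

## C Population proof details

We use two classical facts from Kagan et al. (1973, Chapter 1).

- **(F1)** Suppose $\sum_rf_r(v_r^\top t)=0$ near the origin, for finitely many continuous functions $f_r$ and nonzero, pairwise nonparallel vectors $v_r$. Then each $f_r$ is a polynomial near zero.
- **(F2)** A law whose log-characteristic function is a polynomial near zero is Gaussian, possibly degenerate (Marcinkiewicz's theorem).

Write $\psi_j$ for the log-characteristic function of $\xi_j$ near zero.

**Lemma C.1.** Two cyclic LiNG models are equivalent if they have the same covariance and the same non-Gaussian columns up to order and scale.

*Proof.* Since $A^\top\Theta A=I$, the columns of each model form an orthonormal basis for the same inner product. At least $p-1$ directions are shared, so the bases agree up to order and sign. ∎

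### C.1 Proof of Theorem 4.1

Put $\chi_j=-\psi_j''-1$. Then $\chi_j(0)=0$, and by (F2) $\chi_j$ vanishes near zero exactly when $\xi_j$ is Gaussian. From $\psi(t)=\sum_j\psi_j(a_j^\top t)$ and $a_j^\top\Theta e_a=W_{ja}$, we obtain

$$H_i(t)\Theta e_a=\sum_j\chi_j(tA_{ij})\,W_{ja}\,a_j .$$

The $a_j$ are linearly independent. Hence $a\rightsquigarrow i$ if and only if $A_{ij}W_{ja}\ne0$ for some non-Gaussian source $j$.

For $a\ne i$ we have $\sum_jA_{ij}W_{ja}=0$, so the Gaussian source cannot supply the only nonzero term. Therefore

$$a\rightsquigarrow i\iff A_{ij}W_{ja}\ne0\ \text{ for some }j .$$

If $a\to i$, take $j=i$. Conversely, $W_{ja}\ne0$ means that $a=j$ or $a\to j$, and $A_{ij}\ne0$ makes $j$ an ancestor of $i$. This proves part 1. In particular, $\rightsquigarrow$ and $G$ have the same ancestor relation.

For every ancestral set $L$ we have $W_{L,L}X_L=\xi_L$, and so $(\Sigma_{L,L})^{-1}=W_{L,L}^\top W_{L,L}$. If $L$ is the ancestor set of $S$, then $W_{L\setminus S,S}=0$. Thus

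$$\big((\Sigma_{L,L})^{-1}\big)_{S,a}=W_{S,S}^\top W_{S,a}. \tag{5}$$

Since $W_{S,S}$ is invertible, part 2 follows. ∎

### C.2 Proof of Theorem 4.2

*Step 1: each column peaks at its own node.* Absolute stability provides a positive vector $u$ with $|B|u<u$ entrywise. For $i\ne j$ we have $A_{ij}=\sum_lB_{il}A_{lj}$, and hence $|A_{ij}|/u_i<\max_l|A_{lj}|/u_l$. Therefore

$$|A_{ij}|/u_i<|A_{jj}|/u_j\qquad(i\ne j). \tag{6}$$

*Step 2: a measure built from zeros.* The function $\phi_j(z)=\mathbb Ee^{z\xi_j}$ is entire of order at most two. By Hadamard's factorization theorem, it has a zero unless $\xi_j$ is Gaussian. Define a counting measure on $\mathbb C^p\setminus\{0\}$ by

$$\mu=\sum_j\ \sum_{z:\,\phi_j(z)=0}\delta_{a_j/z},$$

counting zeros with multiplicity. Only finitely many atoms lie outside any neighborhood of the origin.

The second model has the same one-dimensional marginals. Its coordinates, and hence its sources, are therefore sub-Gaussian. Define $\widetilde\mu$ in the same way.

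The moment generating function of $X_I$ is $\prod_j\phi_j(A_{I,j}^\top t)$, $t\in\mathbb C^I$. For $v\neq0$, its order of vanishing along the hyperplane $\{t:v^\top t=1\}$ is $\mu\{b:b_I=v\}$. So for $|I|\le2$, the projections of $\mu$ and $\widetilde\mu$ to $\mathbb C^I$ agree away from the origin. The same is true of the positive and negative parts $\nu^+$ and $\nu^-$ of $\mu-\widetilde\mu$.

*Step 3: an extreme atom.* Suppose $\nu^+\ne0$. Choose an atom $b$ of $\nu^+$ and an index $i$ that together maximize $|b_i|/u_i$.

Any atom $b'$ of $\nu^+$ with $b'_i=b_i$ attains its largest weighted coordinate at $i$. By (6) it is a multiple of $a_i$, as is $b$, so $b'=b$. Hence $\nu^+\{b':b'_i=b_i,\ b'_l\neq b_l\}=0$ for every $l$.

The pair projections agree, so $\nu^-$ also gives these sets mass zero. It gives positive mass to $\{b':b'_i=b_i\}$. Thus $b$ is an atom of $\nu^-$, contradicting the mutual singularity of $\nu^+$ and $\nu^-$.

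It follows that $\nu^+=0$. The one-dimensional projections then give $\nu^-=0$. So $\mu=\widetilde\mu$, the non-Gaussian columns have the same directions, and Lemma C.1 gives equivalence.

*Step 4: uniqueness of $B$.* Suppose the row permutation relating the two models has a nontrivial cycle. It corresponds to a directed cycle of $G$, which is reversed in the second model. The products of the edge weights around the two cycles are reciprocal in modulus. Absolute stability requires every such product to have modulus below one. If both models are absolutely stable, the permutation is therefore the identity, and their matrices $B$ agree. ∎

### C.3 Proof of Lemma 4.4

Replace each support point $a$ by the vector of indicators $1\{a_l=c\}$, where $l$ ranges over coordinates and $c$ over the values taken. This map is injective. Each original coordinate is a linear combination of the indicators, so the rank does not decrease. Any $t$ indicators depend on at most $t$ original coordinates.

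It therefore suffices to treat a measure on $\{0,1\}^P$ that annihilates all polynomials of degree at most $t$, with $r$ now the rank of the vectors $(1,x)$ on its support. Call the largest such $t$ the *strength* of $\nu$. It is finite because $\nu\ne0$. The claimed bound increases with $t$, so we may assume that $t$ is the strength and argue by induction on it.

For $t=2$, let $Y$ be the matrix whose $N$ rows are the vectors $(1,x)$. Then $Y^\top\operatorname{diag}(\nu)Y=0$, and $\operatorname{diag}(\nu)$ is invertible. Sylvester's rank inequality gives $2r\le N$, as required.

Now let $t\ge3$, and write $x^I=\prod_{l\in I}x_l$. Choose $I$ with $|I|=t+1$ and $\int x^I\,d\nu\ne0$. Fix $l\in I$, and split $\nu$ into $\nu_1=x_l\nu$ and $\nu_0=(1-x_l)\nu$. Both annihilate polynomials of degree at most $t-1$, and

$$\int x^{I\setminus\{l\}}\,d\nu_1=-\int x^{I\setminus\{l\}}\,d\nu_0\neq0 .$$

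So both have strength $t-1$. Let $N_0,N_1$ be their support sizes and $r_0,r_1$ their ranks.

For each $u\in I\setminus\{l\}$, put

$$v_u=\int x^{I\setminus\{l,u\}}\,(1,x)\,d\nu_1=-\int x^{I\setminus\{l,u\}}\,(1,x)\,d\nu_0 .$$

The equality holds because the integrand has degree at most $t$. Thus $v_u$ lies in the spans associated with both supports.

The $u$th coordinate of $v_u$ is $\int x^I\,d\nu\ne0$. Its coordinates in $I\setminus\{l,u\}$ equal $\int x^{I\setminus\{u\}}\,d\nu=0$. These $t$ vectors are therefore linearly independent, and $r\le r_0+r_1-t$. By induction,

$$N-2r\ge(N_0-2r_0)+(N_1-2r_1)+2t\ge2(2^t-2t-2)+2t=2^{t+1}-2t-4 .\qquad∎$$

### C.4 Proofs of Theorem 4.3 and Corollary 4.5

Condition (3) forces $k\ge4$. Suppose a non-Gaussian column $a_*$ of $A$ is parallel to no non-Gaussian column of $\widetilde A$. Choose a coordinate $i$ at which $a_*$ is nonzero. Rescale the sources of both models so that every column has $i$th entry zero or one.

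Consider the real vector space of germs at zero of continuous complex functions, modulo polynomials. By (F2), the class $[\psi_*]$ is nonzero. Choose a linear functional $\ell$ with $\ell[\psi_*]\neq0$, and put

$$\nu=\sum_{j:\,A_{ij}=1}\ell[\psi_j]\,\delta_{a_j}-\sum_{j:\,\widetilde A_{ij}=1}\ell[\widetilde\psi_j]\,\delta_{\widetilde a_j}.$$

This measure has nonzero mass at $a_*$.

Let $i\in I$ and $|I|\le k$. Equality of the marginals gives

$$\sum_j\psi_j(A_{I,j}^\top t)-\sum_j\widetilde\psi_j(\widetilde A_{I,j}^\top t)=0$$

near the origin. Group the nonzero restricted columns by direction. Those with $i$th entry one are parallel only when they are equal. By (F1), the terms in each group sum to a polynomial. Applying $\ell$ shows that the marginal of $\nu$ on $I$ vanishes.

Hence all marginals of $\nu$ on at most $k-1$ coordinates vanish. Lemma 4.4 gives $N-2r\ge2(2^{k-1}-k-1)$. On the other hand, an $r$-dimensional subspace contains at most $r+h$ columns of each matrix, so $N-2r\le2h$. This contradicts (3). Exchanging the two models completes the proof of identifiability.

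For sharpness, take the two parity classes in $\{\pm1\}^{k+1}/\pm$ from Appendix B.1. Each gives a matrix with $2^{k-1}$ columns and $k+1$ orthogonal rows, so its kernel has dimension $2^{k-1}-k-1$. The two models have the same $k$-marginals and no common column direction. ∎

For Corollary 4.5, apply Theorem 4.3 with $h=0$ and $k=4$, and then Lemma C.1. If some quadruple lies in no panel, place the first four variables of Theorem 3.1(2) on it and pad with isolated variables. ∎

## D Finite-sample proof details

Constants $C$ depend only on $(K,\lambda,m_0,\alpha,\gamma,\rho_0)$. In this appendix, $x\lesssim y$ means $x\le(2d)^Cy$. We take $\eta=\beta/(2d)^{C_*}$ with $C_*$ sufficiently large. Then any error $\lesssim\eta$ that occurs below is smaller than a quarter of any signal $\gtrsim\beta$ that occurs below.

### D.1 Common estimates

**Consequences of regularity.** Both $A$ and $W$ have operator norm at most $\sqrt\lambda$, and cumulants of bounded order are bounded by a constant. Since $W_{jj}A_{jj}=[(I-B)^{-1}]_{jj}$,

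$$|A_{jj}|,\ W_{jj}\ge\frac{\alpha}{\sqrt\lambda},\qquad \min_{W_{ja}\neq0}|W_{ja}|\ge\frac{\alpha\beta}{\sqrt\lambda},\qquad \max_{3\le m\le m_0}|\kappa_{m,j}A_{jj}^{m-2}|\ge g. \tag{7}$$

Rows and columns of $W$ have squared norm at most $\lambda$, so every degree is at most $\lambda^2/(\alpha\beta)^2$. They have $\ell_1$ norm at most $\sqrt\Lambda$. For diagonal $D$, each column of $W^\top DW$ has at most $(d+1)^2$ nonzero entries.

**Cumulants.** Let $P(X_I)$ be a monomial of bounded degree with $|I|\le k$. The statistic $1\{I\subseteq\Omega\}P(X_I)/\pi_{|I|}$ is unbiased for its mean and has variance at most $C/\pi_k$.

Divide the sample into order $\log(p/\delta)$ groups and take the median of the group means. By Chebyshev's and Hoeffding's inequalities and a union bound, all $O(p^k)$ moments are estimated to within $C\sqrt{\log(p/\delta)/(n\pi_k)}$ with probability at least $1-\delta$.

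Cumulants are fixed polynomials in moments. At the sample size of Theorem 5.1, we may therefore assume that all cumulants of bounded order in at most $k$ distinct variables have error at most $\eta$. **The rest of the argument is deterministic on this event.**

**Precision matrices.** Let $L$ be ancestral, and let $\theta=\theta_a^L$ be column $a$ of $(\Sigma_{L,L})^{-1}=W_{L,L}^\top W_{L,L}$. Then $\|\theta\|_1\le\Lambda$, so $\theta$ is feasible in (4) and $\|\widehat\theta\|_1\le\|\theta\|_1$. It follows that $\|\Sigma_{L,L}(\widehat\theta-\theta)\|_\infty\le2\Lambda\eta$, and hence $\|\widehat\theta-\theta\|_\infty\le2\Lambda^2\eta$.

Because $\|\widehat\theta\|_1\le\|\theta\|_1$, the $\ell_1$ error off the support of $\theta$ is at most the error on it. Thus

$$\|\widehat\theta_a^L-\theta_a^L\|_1\le4(d+1)^2\Lambda^2\eta\lesssim\eta. \tag{8}$$

Consequently, if $H$ has bounded entries known to within $\eta$, the plug-in estimate of $\Theta H\Theta$ has entrywise error $\lesssim\eta$.

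**Shrinking.** To *shrink* an estimate is to soft-threshold it at its error bound. This at most doubles the error and ensures that the estimate is no larger in modulus than the true value.

### D.2 The condensation from triples

Multilinearity of cumulants gives

$$\Theta H^{i,m}\Theta e_a=\sum_j\kappa_{m,j}A_{ij}^{m-2}W_{ja}\,w_j .$$

This vector is zero unless $a$ is an ancestor of $i$. If $a\to i$, then for a suitable $m$, (7) bounds its Euclidean norm below by

$$\lambda^{-1/2}\,|\kappa_{m,i}A_{ii}^{m-2}W_{ia}|\ge g\alpha\beta/\lambda .$$

It has at most $(d+1)^2$ nonzero entries, so one of them has modulus at least $2\tau$. The estimation error is below $\tau$. Steps 1 and 2 of Algorithm 1 therefore recover the ancestor relation.

Since $W_{S,S}^{-1}=A_{S,S}$, the vector in (5) is either zero or has norm at least $\alpha\beta/\lambda$. In the second case, the same sparsity bound gives an entry of modulus at least $2\tau$. By (8), step 3 is correct.

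### D.3 The graph class from quadruples

Fix $i\in V$ and $3\le m\le m_0$, and put $c_j=\kappa_{m,j}A_{ij}^{m-3}$, with $0^0=1$. For each $l$, let $H^{(l)}$ have entries $\operatorname{cum}(X_i^{[m-3]},X_l,X_a,X_b)$. Then

$$\Theta H^{(l)}\Theta=W^\top\operatorname{diag}(c_jA_{lj})\,W .$$

Symmetrize and shrink the estimates of this matrix and of $\Theta$. The errors then have at most $(d+1)^2$ nonzero entries in each row, so their operator norms are $\lesssim\eta$. Square roots and inverses are Lipschitz on well-conditioned positive definite matrices. We thus obtain, to operator-norm error $\lesssim\eta$, the matrices

$$T_l=\Theta^{1/2}H^{(l)}\Theta^{1/2}=\sum_jc_jA_{lj}\,o_jo_j^\top,\qquad o_j=\Theta^{-1/2}w_j .$$

The vectors $o_j$ are orthonormal.

We use the following form of the Weyl and Davis–Kahan bounds (Davis and Kahan, 1970). Suppose the spectrum of a symmetric matrix is cut at a point whose distance from the spectrum is at least $s$. A symmetric perturbation of norm $\zeta\le s/2$ changes the two spectral projectors by at most $C\zeta/s$.

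*Reduction to bounded dimension.* The eigenvalues $c_jA_{ij}$ of $T_i$ have bounded sum of squares. Hence at most a constant number $C_0$ of eigenvalues of $\widehat T_i$ exceed $g/3$ in modulus. Let $z$ be the midpoint of a longest open subinterval of $(g/3,2g/3)$ containing none of their moduli. That interval has length at least $g/(3C_0+3)$.

Keep the eigenvectors of $\widehat T_i$ whose eigenvalues exceed $z$ in modulus. Their span is within $\lesssim\eta$, in projector norm, of $\operatorname{span}\{o_j:j\in J\}$, where

$$J=\{j:|c_jA_{ij}|>z\},\qquad |J|\le C_0 .$$

By (7), $i\in J$ for at least one choice of $m$.

*Splitting.* For distinct $j,j'\in J$,

$$w_j^\top(c_ja_j-c_{j'}a_{j'})=c_j,\qquad |c_j|\ge g/(3\sqrt\lambda).$$

Since $\|w_j\|_1\le\sqrt\Lambda$, some $l$ has $|c_jA_{lj}-c_{j'}A_{lj'}|\gtrsim1$. So on the span of any two or more of these $o_j$, some $T_l$ has a gap $\gtrsim1$ between consecutive eigenvalues.

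While a current subspace has dimension at least two, compress every $\widehat T_l$ to it and split it at the largest gap among all these compressions. If the subspace has error $\zeta$, the compressions have error $\lesssim\zeta+\eta$ in suitably aligned bases. The two new subspaces are then within $\lesssim\zeta+\eta$ of spans of complementary sets of the $o_j$.

There are fewer than $C_0$ splits. We end with unit vectors within $\lesssim\eta$ of $\pm o_j$, for each $j\in J$.

*Recovering the supports.* Repeat this for all $(i,m)$ and multiply the outputs by $\widehat\Theta^{1/2}$. Every resulting vector is within $\lesssim\eta$ of some $\pm w_j$, and every $j$ occurs. Duplicates can be recognized because $\|w_j\pm w_{j'}\|_2\ge\sqrt{2/\lambda}$ for $j\neq j'$. Thresholding at $\alpha\beta/(2\sqrt\lambda)$ returns $[G]$.

### D.4 Acyclic graphs from pairs

We build a topological order one node at a time. Suppose an ancestral set $F$ has been correctly ordered, and put $R=V\setminus F$.

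*Removing known sources.* For $j\in F$, let $L$ consist of $j$ and its predecessors in the order. Then $\theta_j^L=W_{jj}w_j$, with $j$th entry $W_{jj}^2$. By (8), we can estimate $w_j$ with $\ell_1$ error $\lesssim\eta$. The identities

$$a_j=\Sigma w_j,\qquad \kappa_{m,j}A_{jj}^{m-1}=\sum_lW_{jl}\operatorname{cum}\big(X_j^{[m-1]},X_l\big)$$

then give $\kappa_{m,j}$ and the entries of $a_j$ with error $\lesssim\eta$. Shrink the estimates of $a_j$. These estimates depend on earlier rounds only through the order, so errors do not accumulate.

For $i\in R$, $3\le m\le m_0$, $l\in V$ and $r\in\{0,1,2\}$, define

$$t_l^{(r)}=\sum_{j\in R}\kappa_{m,j}A_{ij}^{m-r}A_{lj}^r=\operatorname{cum}\big(X_i^{[m-r]},X_l^{[r]}\big)-\sum_{j\in F}\kappa_{m,j}A_{ij}^{m-r}A_{lj}^r .$$

Because the estimates are shrunk and $m\ge3$, the $j$th subtracted term has error $\lesssim\eta(A_{ij}^2+A_{lj}^2)$. Summing over $j$ shows that $t_l^{(r)}$ is estimated with error $\lesssim\eta$.

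*A root score.* Let $\mathcal V_i$ be the set of vectors supported on $F\cup\{i\}$ with $\ell_1$ norm at most $C\sqrt\Lambda$, where $C$ bounds all $|\kappa_{m,i}A_{ii}^{m-1}|$. Define

$$\Delta(i)=\max_m\ \max\Big\{\min_{v\in\mathcal V_i}\|\Sigma v-t^{(1)}\|_\infty,\ \ \max_l\big|t_l^{(0)}t_l^{(2)}-(t_l^{(1)})^2\big|\Big\}.$$

Linear programming gives a plug-in estimate with error $\lesssim\eta$.

If $i$ has no parent in $R$, only $j=i$ contributes to $t_l^{(r)}$. Taking $v=\kappa_{m,i}A_{ii}^{m-1}w_i$ shows that $\Delta(i)=0$.

*Separation of non-roots.* Suppose $i$ has a parent $a\in R$. We show that $\Delta:=\Delta(i)\gtrsim\beta$. Put $D_j=\kappa_{m,j}A_{ij}^{m-2}$, with $m$ chosen so that $|D_i|\ge g$. We take $D_i>0$; the other case is symmetric.

Let $v$ attain the inner minimum. For $j\in R$, the $j$th entry of $W(\Sigma v-t^{(1)})$ is $(v_i-D_j)A_{ij}$, so this quantity is $\lesssim\Delta$ in modulus. The case $j=i$ gives $|v_i-D_i|\lesssim\Delta$. Therefore

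$$|D_j-D_i|\,|A_{ij}|\lesssim\Delta\qquad(j\in R). \tag{9}$$

In particular, if $D_j<0$, then $|A_{ij}|\lesssim\Delta$, and so $|D_j|\lesssim\Delta$.

The identity $\sum_{j\in R}A_{ij}W_{ja}=0$ and (7) provide $l\in R\setminus\{i\}$ with $|A_{il}|\gtrsim\beta$. If $D_l<g/2$, then (9) already gives $\Delta\gtrsim\beta$. Otherwise, use Lagrange's identity:

$$t_l^{(0)}t_l^{(2)}-(t_l^{(1)})^2=\sum_{\{j,j'\}\subseteq R}D_jD_{j'}\,(A_{ij}A_{lj'}-A_{ij'}A_{lj})^2 .$$

Acyclicity gives $A_{li}=0$. The term $\{i,l\}$ is thus at least $g^2A_{ii}^2A_{ll}^2/2$, which is bounded below by a positive constant. The squared minors sum to at most $\lambda^2$, so the negative terms total $\lesssim\Delta$ in modulus. The left side is at most $\Delta$, and hence $\Delta\gtrsim1$.

The minimizer of the estimated score is therefore a root of $G[R]$. Append it to the order and continue. At the end, threshold the estimated rows $w_j$ to obtain $G$.

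### D.5 Contractive graphs from pairs

Put $r_{ij}=A_{ij}/A_{jj}$. The argument for (6), with $u=\mathbf 1$, gives $|r_{ij}|\le\rho_0$ for $i\ne j$. By (7), $\sum_jr_{ij}^2\le\lambda^2/\alpha^2$. Choose $m_1\ge4$ such that

$$4m\rho_0^{m-4}\lambda^2/\alpha^2\le1/2\qquad\text{for all }m\ge m_1. \tag{10}$$

The source laws allowed by Assumption 2.2 form a weakly compact set on which every cumulant is continuous. By (F2), each has a nonzero cumulant of order at least $m_1$. Compactness gives constants $m_2$ and $\gamma'>0$ with $\max_{m_1\le m\le m_2}|\kappa_{m,j}|\ge\gamma'$ for every $j$.

Fix $m\in[m_1,m_2]$ and put $Y_{lj}=\kappa_{m,j}A_{jj}^{m-1}A_{lj}$. Then $Y_{lj}=r_{lj}Y_{jj}$, and

$$\operatorname{cum}\big(X_i^{[m-1]},X_l\big)=Y_{li}+\sum_{j\ne i}r_{ij}^{m-1}Y_{lj}.$$

We solve this system by iteration. Suppose $\widehat Y$ has entrywise error at most $\zeta$. For $i\neq j$, let $\widehat r_{ij}$ be the number of least modulus that satisfies $|\widehat Y_{ij}-\widehat r_{ij}\widehat Y_{jj}|\le2\zeta$. The true ratio satisfies this constraint, so

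$$|\widehat r_{ij}|\le|r_{ij}|,\qquad |\widehat r_{ij}-r_{ij}|\,|Y_{jj}|\le4\zeta .$$

Update all entries simultaneously by

$$\widehat Y_{li}^{\rm new}=\widehat{\operatorname{cum}}\big(X_i^{[m-1]},X_l\big)-\sum_{j\ne i}\widehat r_{ij}^{\,m-1}\widehat Y_{lj}.$$

Using $|Y_{lj}|\le|Y_{jj}|$ and (10), the new error is at most

$$\eta+\zeta\sum_{j\ne i}\Big(|r_{ij}|^{m-1}+4(m-1)|r_{ij}|^{m-2}\Big)\le\eta+\zeta/2 .$$

Start from $\widehat Y=0$ and a constant $\zeta$, and replace $\zeta$ by $\eta+\zeta/2$ after each update. After $O(\log(1/\eta))$ updates the error is at most $3\eta$.

For each $j$, select the order $m\in[m_1,m_2]$ with the largest $|\widehat Y_{jj}|$. For this order, $|Y_{jj}|$ is bounded below by a positive constant. Since

$$\Theta Y_{\cdot j}/Y_{jj}=w_j/A_{jj},$$

we can estimate $w_j/A_{jj}$ with entrywise error $\lesssim\eta$. Its nonzero entries have modulus at least $\alpha\beta/\lambda$, so thresholding at half this value recovers the parents of $j$.

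### D.6 Proofs of Theorem 5.1 and Corollary 5.2

Sections D.2–D.5 give exact recovery on the event of Section D.1. Each procedure estimates $O(p^4)$ moments. It then performs polynomially many arithmetic operations, linear programs and symmetric eigendecompositions, each of size $O(p)$. This proves Theorem 5.1.

For Corollary 5.2, replace $d$ in the upper bound by $\min\{d,\lceil\lambda^2/(\alpha\beta)^2\rceil\}$, which leaves the class unchanged, and compare with Theorem 3.2. ∎
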